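\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{\LARGE\bf A Sharp Log-Log Execution-Time Certificate:\\ Black-Box Convex Analog Optimization under Delay and Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time-stable ordinary differential equations (ODEs) promise to solve convex nonlinear programs (NLPs) on an analog computer in a time that is arbitrarily small and independent of the data and the dimension. This article determines what remains of that promise under two hardware limits. The objective and constraints are black boxes whose local readings arrive with a delay $h>0$, and the signals that feed them have bounded derivatives of orders $1,\dots,q$ (a slew-rate limit when $q=1$). For Lipschitz convex NLPs on a box of fixed dimension $n\ge2$, the least worst-case time to reach accuracy $\eps$ or detect infeasibility is $(1+o(1))\,h\ln\ln(1/\eps)/\ln\rho$ as $\eps\to0$, where $\rho=1+\frac1{q(n-1)}$. The leading term grows linearly with $n$ and does not involve the size of the rate limits. The lower bound holds for randomized solvers that read all derivatives, on smooth objectives with condition number at most $3$. The upper bound is deterministic, uses first-order readings, and needs neither smoothness nor strong convexity. It places no restriction on how the readings are processed.
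\end{abstract}

\section{Introduction}
An ideal analog computer has no unit of time. Multiplying the right-hand side of an ODE by a constant makes it run faster, and a fixed-time-stable ODE reaches its equilibrium by a deadline that is the same for all initial states \cite{polyakov,garg}. Wu, Adegbege, Song, and Braatz \cite{wu} combine these facts in a Newton-based ODE for convex NLPs. Its settling time is prescribed by one coefficient, independently of the problem data and dimension. The approach has since been applied to the Lasso \cite{lasso}.

A physical circuit does have units of time. The closing discussion of \cite{wu} names three that limit the certificate: bandwidth, slew rate, and parasitic delay. One might hope that they only replace ``arbitrarily small'' by a small hardware constant, perhaps after a redesign of the ODE. This article shows that, for black-box problems, no design achieves this, and it finds the best certificate that can be given instead.

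The mechanism is easy to describe for a slew-rate limit. Suppose the minimizer is known to lie in a ball of radius $r$. During one delay, the circuit can explore a curve of bounded length. Such a curve can pass within about $r^{n/(n-1)}$ of every point of the ball, and it leaves holes of about that size. This suggests convergence of order $n/(n-1)$ per delay. A certificate that is independent of the data must, however, also cover nonsmooth and degenerate programs. For these, the region of uncertainty can have $n$ very different axes, some of which never shrink. The main work is to show that the same order is still attained.

\textbf{Contributions.} Let $n\ge2$, let the delay be $h$, let $q$ derivatives of the input signals be bounded, and put
\begin{equation}\label{rho}
\rho=1+\frac1{q(n-1)}.
\end{equation}
In the black-box model of Section \ref{sec_model}, this article proves
\begin{enumerate}
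\item[1)] a non-asymptotic lower bound for every solver, explicit in the dimension, the rate limits, and the number of parallel evaluations, which rules out any fixed-time certificate (Thm.~\ref{thm_lower});
\item[2)] that the optimal order per delay is $p\rho$ for well-conditioned unconstrained problems with known bounds on the derivatives up to order $p+1$ (Thm.~\ref{thm_smooth});
\item[3)] that the optimal execution time for all Lipschitz convex NLPs on a box, with infeasibility detection, is asymptotic to $h\ln\ln(1/\eps)/\ln\rho$ as $\eps\to0$ with $n$ fixed (Thm.~\ref{thm_main}).
\end{enumerate}
Thus, to leading order, a general convex NLP costs no more than a smooth problem with condition number $3$. The upper bounds charge for motion and delay, but not for processing the readings.

\textbf{Related work and method.} Obstructions to finite-time stability of delay systems are discussed in \cite{efimov}, and the effect of amplifier bandwidth on analog linear solvers in \cite{ghasemi}. Extremum seeking with delay compensation gives exponential rates for quadratic maps \cite{oliveira,jbara}. Trajectory length is a standard measure of analog time \cite{bournez}, and without delay a cutting-plane method can have bounded length \cite{chasing}. Lower bounds for delayed \cite{arjevani,delayedvi} and parallel \cite{nemirovski,parallel} methods allow a prescribed number of queries per round and use high dimension. Here a round reads a whole curve, and the dimension can be two. For general convex programs in fixed dimension, sequential point queries give only linear convergence, with $\Theta(n\ln(1/\eps))$ queries \cite{ny}. None of these works gives the optimal time under delay and rate limits together.

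The lower bound hides the minimizer in nested regions, a classical device \cite{ny} (see \cite[App.~A.3]{alldim} for a recent smooth version). It controls the explored curve by Taylor polynomials, as in \cite{yomdin}. The upper bound uses cutting planes and random nets \cite{hw}. Scanning by dense curves is familiar in global optimization \cite{mora}. A fixed budget becomes more effective as the problem shrinks, which is also the source of the doubly logarithmic time in \cite{valiant}. The sharp constant comes from matching a hitting criterion for Lissajous curves, with a separate frequency scale on each axis, to a potential built from the product of the logarithms of the axes.

\section{Preliminaries: Delayed and rate-limited solvers}\label{sec_model}
Norms are Euclidean, $\BB(c,r)$ is a closed ball, and $\BB=\BB(0,1)$. A \emph{body} is a compact convex set with nonempty interior. Throughout, $n\ge2$ and $0<\eps<1$. Consider
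\begin{equation}\label{nlp}
\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,
\end{equation}
where $X=[0,1]^n$ and $m\ge0$. Its optimal value is $f^*$, with $f^*=+\infty$ if it is infeasible.

\begin{assumption}\label{ass}
The functions $f,g_i:\rr^n\to\rr$ are convex, and they are $1$-Lipschitz on $X$.
\end{assumption}
Let $\mathcal P$ be the class of these instances. An \emph{$\eps$-answer} is either a true report of infeasibility, or a point $\hat x\in X$ with $f(\hat x)\le f^*+\eps$ and all $g_i(\hat x)\le\eps$.

The input of a block that evaluates the problem functions is called a \emph{probe}. Fix a delay $h>0$, integers $P,q\ge1$, and finite rate limits $S_1,\dots,S_q>0$.

\begin{definition}
(\textbf{Admissible motion}): A curve $x(t)\in\rr^n$ is \emph{admissible} if it is $C^{q-1}$, its $(q-1)$th derivative is Lipschitz, and, almost everywhere,
\begin{equation}\label{rate}
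|x_j^{(k)}(t)|\le S_k,\qquad 1\le j\le n,\ \ 1\le k\le q.
\end{equation}
\end{definition}
Here $S_1$ is the slew rate. Larger $q$ models limited bandwidth: a bounded signal passed through a stable linear filter of relative degree $q$ satisfies bounds of the form \eqref{rate}.

A \emph{move} is a motion along a segment, from rest to rest, with a fixed smooth profile. If it has length $\ell$ and duration $\Delta$, its $k$th derivative is $O(\ell\Delta^{-k})$. Hence a move of length $\ell\le1$ can be made admissibly in time $O(\ell^{1/q})$.

\begin{definition}\label{def_solver}
(\textbf{Solver}): A \emph{deterministic solver} assigns to each instance $P$ admissible probe trajectories and an output at every time $t\ge0$, subject to the following rule. Suppose two instances with the same $m$ coincide near all points that the probes visit during $[0,t-h]$ on the first instance. Then their trajectories and outputs coincide on $[0,t]$. A \emph{randomized solver} is a deterministic solver drawn at random, independently of the instance.
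\end{definition}
For $t<h$ the hypothesis of the rule is vacuous. By continuity, the trajectories on $[0,h]$ are the same for all instances with the same $m$. The definition permits any internal state, gain, or predictor, and exact readings of all derivatives. A solver may depend on $\eps$.

\begin{definition}
(\textbf{Optimal execution time}): For a class $\mathcal C\subset\mathcal P$, let $T^*(\mathcal C,\eps)$ be the infimum of the times at which some deterministic solver outputs an $\eps$-answer on every instance of $\mathcal C$.
\end{definition}

The first lemma limits how much of a small cube can be explored during one delay. Divide an axis-parallel cube of side $s$ into $M^n$ equal subcubes. Its \emph{cores} are the closed balls of radius $s/(4M)$ about their centers.

\begin{lemma}\label{lem_cover}
If $s\le1$, then in a time interval of length $h$ the probes meet at most $HMs^{-1/q}$ cores, where
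\[
H=7qnP\,(1+hS_q^{1/q}).
\]
\end{lemma}
\begin{proof}
Consider one probe $x$, and write the cube as $\prod_jI_j$. Split the time interval into at most $(1+hS_q^{1/q})s^{-1/q}$ pieces of length at most $\Delta=(s/S_q)^{1/q}$. On each piece, $x_j$ is a polynomial of degree at most $q-1$ plus a Taylor remainder $R$ with $|R|\le s$ and $|\dot R|\le s/\Delta$. While $x_j\in I_j$, the polynomial lies in a fixed interval of length $3s$. Unless it is constant, it takes each value at most $q-1$ times. Therefore, on each piece,
\[
\int_{\{t:\,x_j(t)\in I_j\}}|\dot x_j|\,dt\le3s(q-1)+s\le3qs.
\]
The coordinatewise projection of $x$ onto the cube thus has $\ell_1$-length at most $3qns(1+hS_q^{1/q})s^{-1/q}$. Distinct cores are at least $s/(2M)$ apart, so $x$ meets at most $1+6qnM(1+hS_q^{1/q})s^{-1/q}$ of them. Summing over the probes gives the claim.
\end{proof}

\section{Unconstrained optimization under delay}
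For an integer $p\ge1$, let $\mathcal F_p$ consist of the instances with $m=0$ and $f=F/(2\sqrt n)$, where $F\in C^\infty(\rr^n)$ has its global minimizer in $X$ and
\begin{equation}\label{class}
\tfrac12I\preceq\nabla^2F\preceq\tfrac32I,\qquad \|\nabla^kF\|\le1\ \ (3\le k\le p+1).
\end{equation}
The norms are operator norms, and the second condition is empty for $p=1$. Since $\|\nabla F\|\le\frac32\sqrt n$ on $X$, we have $\mathcal F_p\subset\mathcal P$.

\subsection{Hiding the minimizer}
Fix a smooth $\chi:\rr\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For a unit vector $v$, put $b_v(z)=\chi(\|z\|^2)\,v^\top z$. By the chain rule, each derivative of $b_v$ is bounded independently of $n$ and $v$. Choose $\gamma=\gamma(p)\in(0,\frac12]$ with $\gamma\|\nabla^kb_v\|\le\frac12$ for $2\le k\le p+1$.

Define random nested balls $B_i=\BB(c_i,r_i)$, starting from the center $c_0$ of $X$ and $r_0=\frac12$. Set
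\begin{equation}\label{scales}
\begin{gathered}
s_i=\frac{\gamma r_i^p}{\sqrt n},\qquad r_{i+1}=\frac{s_i}{4M_i},\\
M_i=\Big\lceil\big(2^{i+3}Hs_i^{-1/q}\big)^{1/(n-1)}\Big\rceil.
\end{gathered}
\end{equation}
Given the earlier balls, $B_{i+1}$ is uniform among the $M_i^n$ cores of the cube of side $s_i$ centered at $c_i$. Thus $\|c_{i+1}-c_i\|\le\gamma r_i^p$ and $B_{i+1}\subset\BB(c_i,r_i/4)$. The radii are not random. Put
\[
\begin{aligned}
F_k(x)={}&\tfrac12\|x-c_0\|^2\\
&-\sum_{i=0}^{k-1}\chi\Big(\frac{\|x-c_i\|^2}{r_i^2}\Big)(c_{i+1}-c_i)^\top(x-c_i),
\end{aligned}
\]
and $f_k=F_k/(2\sqrt n)$.

\begin{lemma}\label{lem_hard}
The instance $f_k$ belongs to $\mathcal F_p$ and has minimizer $c_k$. It equals $f_i$ outside $B_i$ for each $i\le k$. Furthermore, $f_k(x)-f_k(c_k)>r_k^2/(8\sqrt n)$ for $x\notin B_k$.
\end{lemma}
\begin{proof}
The $i$th summand is $\|c_{i+1}-c_i\|\,r_i\,b_v((x-c_i)/r_i)$ for some unit vector $v$. For $2\le l\le p+1$, its $l$th derivative has norm at most $r_i^{p+1-l}/2\le\frac12$ and vanishes outside the shell $r_i/2<\|x-c_i\|<r_i$. The shells are disjoint, so \eqref{class} holds. Near $c_k$ all cutoffs equal $1$, and $\nabla F_k(x)=x-c_k$. The summands with index at least $i$ vanish outside $B_i$. The last claim follows from strong convexity.
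\end{proof}

\begin{theorem}\label{thm_lower}
Let $\Lambda=n\ln n+\ln P+\ln(1+h^qS_q)$. Suppose that a randomized solver outputs an $\eps$-answer at time $T$ with probability at least $\frac14$ on every instance of $\mathcal F_p$. Then
\begin{equation}\label{lower}
\ln(1/\eps)\le C_0\Lambda\,(p\rho)^{T/h},
\end{equation}
where $C_0$ depends only on $p$ and $q$.
\end{theorem}
\begin{proof}
First, fix a deterministic solver. For $i\ge1$, let $\mathcal G_i$ be the event that its probes, run on $f_{i-1}$, miss $B_i$ during $[(i-1)h,ih]$. That run is determined by $c_0,\dots,c_{i-1}$. By Lemma \ref{lem_cover} and \eqref{scales},
\[
\Pr(\mathcal G_i^c)\le Hs_{i-1}^{-1/q}M_{i-1}^{1-n}\le2^{-i-2}.
\]
On $\mathcal G_1\cap\dots\cap\mathcal G_i$, the trajectories for all $f_l$ with $l\ge i-1$ coincide on $[0,ih]$ and miss $B_i$ there. This is clear for $i=1$. Suppose it holds for $i$. The functions $f_l$ with $l\ge i$ agree on the open complement of $B_i$. By Definition \ref{def_solver}, their trajectories \emph{and outputs} coincide on $[0,(i+1)h]$. On $\mathcal G_{i+1}$ these trajectories miss $B_{i+1}\subset B_i$, which gives the statement for $i+1$.

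Let $k=\lfloor T/h\rfloor+1$, so that $T<kh$. On $\mathcal G_1\cap\dots\cap\mathcal G_{k-1}$, the outputs at time $T$ for $f_{k-1}$ and $f_k$ coincide. The output for $f_{k-1}$ lies in $B_k$ with probability at most $M_{k-1}^{-n}\le2^{-k-2}$. Hence the output for $f_k$ lies in $B_k$ with probability at most $\sum_{i=1}^k2^{-i-2}<\frac14$. By averaging, this also holds for randomized solvers. Lemma \ref{lem_hard} now forces
\begin{equation}\label{floor}
\eps>r_k^2/(8\sqrt n).
\end{equation}

Second, let $\ell_i=\ln(1/r_i)$. From \eqref{scales} and $\rho\le2$,
\[
\begin{aligned}
\ell_{i+1}&\le\rho\ln\frac1{s_i}+\ln8+\frac{(i+3)\ln2+\ln H}{n-1}\\
&\le p\rho\,\ell_i+\frac{C_1\Lambda+i}{n-1},
\end{aligned}
\]
with $C_1=C_1(p,q)$. We have $\sum_{i\ge0}\rho^{-i-1}=q(n-1)$ and $\sum_{i\ge0}i\rho^{-i-1}=q^2(n-1)^2$. Therefore
\[
(p\rho)^{-k}\ell_k\le\ln2+qC_1\Lambda+q^2(n-1).
\]
Together with \eqref{floor} and $k\le T/h+1$, this gives \eqref{lower}.
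\end{proof}

\begin{remark}
Even a settling time that depends on the instance is impossible. For $p=2$, the $i$th summand has $C^2$ norm $O(r_i)$. So $f_k$ converges to a strongly convex $C^2$ function that equals $f_i$ outside $B_i$ and has its minimizer in every $B_i$. For a deterministic solver, the same proof shows that with probability at least $1-2\sum_{i\ge1}2^{-i-2}=\frac12$, the output at time $(k-\frac12)h$ is outside $B_k$ for every $k\ge1$. On such an instance the solver never settles at the minimizer.
\end{remark}

\subsection{Raster scans}
When the bounds \eqref{class} are known, a simple scan attains the order in Thm.~\ref{thm_lower}.

\begin{theorem}\label{thm_smooth}
For fixed $n\ge2$, $p$, and hardware parameters,
\[
\lim_{\eps\to0}\frac{T^*(\mathcal F_p,\eps)}{\ln\ln(1/\eps)}=\frac h{\ln(p\rho)}.
\]
The upper bound uses one probe and derivatives up to order $p$.
\end{theorem}
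\begin{proof}
Thm.~\ref{thm_lower} gives the lower bound. For the upper bound, fix $\eta>0$. Constants in this proof may depend on everything except $\eps$, the radius $r$, and the instance.

Suppose that the probe rests at $c$ and that the minimizer $x^*$ lies in $\BB(c,r)$, with $r$ small. Sweep $M^{n-1}$ evenly spaced parallel segments across the cube of side $2r$ centered at $c$, where $M=\lfloor(\kappa r^{-1/q})^{1/(n-1)}\rfloor$. Return to $c$, wait for time $h$, and move to a new center within distance $2r$. This takes $2M^{n-1}+2$ moves of length $O(r)$. For a small constant $\kappa>0$ and all small $r$, the whole round lasts at most $(1+\eta)h$.

The scan passes within $\delta=O(r/M)=O(r^\rho)$ of $x^*$. By \eqref{class}, a scanned point $y$ with the least gradient norm satisfies $\|y-x^*\|\le3\delta$. Take any $\tilde F$ in the class with the same derivatives as $F$ at $y$ up to order $p$. Taylor's theorem gives $\|\nabla\tilde F(x^*)\|\le2(3\delta)^p$. The minimizer of $\tilde F$ is therefore within $4(3\delta)^p$ of $x^*$, and it serves as the new center.

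The radii can thus be taken to satisfy $r_{i+1}=Cr_i^{p\rho}$. Equivalently, $C'r_{i+1}=(C'r_i)^{p\rho}$ with $C'=C^{1/(p\rho-1)}$. An initial raster of $X$, of duration independent of $\eps$, makes $r_0$ small and ensures $C'r_0\le1/e$. After $\ln\ln(1/\eps)/\ln(p\rho)+O(1)$ rounds, the radius is at most $\eps$. The projection of the center onto $X$ is then an $\eps$-answer.
\end{proof}
The factor $p$ is the order of a Taylor step, as in classical root finding \cite{brent}, and $\rho$ is what continuous scanning adds. This proof depends on the conditioning in \eqref{class}. The next section removes that dependence.

\section{Convex nonlinear programming under delay}
This section uses one probe, which starts at rest at the origin. A reading consists of the value and one subgradient of each problem function. Readings outside $X$ are ignored.

\subsection{Readings to cuts}
Let $Y\subset X$ be a compact set of points that have been read. Call $y\in Y$ a \emph{candidate} if all $g_i(y)\le\eps$. Let $\xi_y$ be the subgradient of $f$ if $y$ is a candidate, and that of a largest $g_i$ otherwise. The \emph{localization set}
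\begin{equation}\label{K}
K=\{z\in X:\ \xi_y^\top(z-y)\le-\eps/2\ \text{ for all }y\in Y\}
\end{equation}
is compact, convex, and disjoint from $Y$.

\begin{lemma}\label{lem_stop}
Suppose that $K$ contains no ball of radius $\eps_0=\eps/(4\sqrt n)$. Then a candidate with the least objective value is an $\eps$-answer. If there is no candidate, \eqref{nlp} is infeasible.
\end{lemma}
\begin{proof}
The candidates form a compact set. If \eqref{nlp} is infeasible, any candidate is an $\eps$-answer. Otherwise, let $x^*$ be optimal. The cube $x^*+\frac{\eps}{2\sqrt n}(X-x^*)$ lies in $X\cap\BB(x^*,\eps/2)$ and contains a ball of radius $\eps_0$. So it has a point $z$ with $\xi_y^\top(z-y)>-\eps/2$ for some $y\in Y$. If $y$ were not a candidate, then some $g_i(z)>\eps/2$, contrary to Assumption \ref{ass}. Hence $y$ is a candidate, and $f(y)<f(z)+\eps/2\le f^*+\eps$.
\end{proof}
It remains to find motions that leave only small convex sets unvisited.

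\subsection{Lissajous scans}
For a box $B=\prod_j[-R_j,R_j]$, consider the curve
\begin{equation}\label{liss}
x_j(t)=2R_j\sin(\omega_jt+\varphi_j),\qquad 0\le t\le1.
\end{equation}
A \emph{cell} is a set $c+\Gamma[-1,1]^n$, where $\Gamma$ is lower triangular for some ordering of the coordinates and has positive diagonal. Its \emph{widths} are $w_j=\Gamma_{jj}$. A cell in $B$ has $w_j\le R_j$.

\begin{lemma}\label{lem_hit}
Let $N_j>1$. Choose $\omega_j\in[0,N_j]$ and $\varphi_j\in[0,2\pi)$ uniformly and independently. Let $Q\subset B$ be a cell, and put $\delta_j=w_j/R_j$ and $v=\prod_j\delta_j$. If
\begin{equation}\label{criterion}
\sum_{j=1}^nu_j\le1,\qquad u_j\triangleq\frac{\ln(1/\delta_j)}{\ln(N_j/\delta_j)},
\end{equation}
then \eqref{liss} meets $Q$ with probability at least $c_n/(1+\ln(1/v))$, where $c_n>0$ depends only on $n$.
\end{lemma}
\begin{proof}
Let $\alpha_j(t)\in(-\pi,\pi]$ be $\omega_jt+\varphi_j$ modulo $2\pi$. Call $t$ \emph{good} if $x(t)\in Q$ and all $|\alpha_j(t)|\le\pi/6$. The map $\alpha\mapsto2R_j\sin\alpha$ takes $[-\pi/6,\pi/6]$ onto $[-R_j,R_j]$, with derivative between $R_j$ and $2R_j$. Since $\vol Q=2^n\prod_jw_j$,
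\[
(2\pi)^{-n}v\le\Pr(t\text{ good})\le v.
\]

Let $s=|t'-t|\in(0,1]$ and $\mu_j=\min\{1,N_js\}$. The vector $\alpha(t)$ is independent of $\omega$. Given $\alpha(t)$, the phases $\alpha_j(t')$ are therefore independent, with densities at most $\lceil N_js/(2\pi)\rceil/(N_js)\le1/\mu_j$. If both times are good, $x(t')$ lies in the box $B'$ with center $x(t)$ and half-sides $2R_j\mu_j$. Within $Q$, each coordinate ranges over an interval of length $2w_j$ once the earlier ones are fixed. Fubini's theorem gives
\[
\vol(Q\cap B')\le\prod_j2\min\{w_j,2R_j\mu_j\}.
\]
Dividing by $\prod_jR_j\mu_j$, we obtain
\[
\Pr(t'\text{ good}\mid t\text{ good})\le4^nv\prod_j\min\{1/\mu_j,1/\delta_j\}.
\]

The $j$th factor is at most $s^{-u_j}$. This is clear if $\mu_j=1$. Otherwise, the definition of $u_j$ gives
\[
\min\{1/\mu_j,1/\delta_j\}\le(N_js)^{-u_j}\delta_j^{-(1-u_j)}=s^{-u_j}.
\]
By \eqref{criterion}, the product is at most $\min\{1/s,1/v\}$. The measure $Z$ of the good times thus satisfies $\mathbb EZ\ge(2\pi)^{-n}v$ and
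\[
\begin{aligned}
\mathbb EZ^2&\le2\cdot4^nv^2\int_0^1\min\{1/s,1/v\}\,ds\\
&=2\cdot4^nv^2(1+\ln(1/v)).
\end{aligned}
\]
The claim follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.
\end{proof}

For a body $D$, let $r_j(D)$ be the largest radius of a $j$-dimensional ball in $D$. These radii are monotone under inclusion. For an ellipsoid they are the semi-axes in decreasing order. John's theorem \cite{john} states that $D$ contains an ellipsoid whose dilation by $n$ about its center contains $D$. The semi-axes of this \emph{John ellipsoid} therefore lie in $[r_j(D)/n,\,r_j(D)]$.

From now on, fix $\eta\in(0,1)$ and set
\[
\begin{gathered}
L=2\ln\frac1\eps,\qquad\theta=\frac{4q}\eta\ln L,\\
\beta=\frac{1-\eta}q,\qquad\rho_\eta=1+\frac\beta{n-1}.
\end{gathered}
\]
We take $\eps$ sufficiently small, so that in particular $1\le\theta\le L$. The symbols $O(\cdot)$ and $o(1)$ refer to $\eps\to0$. They may depend on $n$, $\eta$, and the hardware, but are uniform over all boxes, bodies, and instances.

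\begin{lemma}\label{lem_patch}
Let $B$ have half-sides $R_j=ne^{-a_j}$ with all $a_j\ge\theta$. There are $J=\lceil L^3\rceil$ curves \eqref{liss}, with $0\le\omega_j\le e^{\beta a_j}$, that have the following property. If an ellipsoid $E\subset B$ with $r_n(E)\ge e^{-L}/(2n)$ misses all of them, then
\[
\frac1n\sum_j\ln\ln\frac1{r_j(E)}\ge\frac1n\sum_j\ln a_j+\ln\rho_\eta-o(1).
\]
\end{lemma}
\begin{proof}
First, take $N_j=e^{\beta a_j}$ and consider the cells in $B$ for which all entries of $c$ and $\Gamma$ lie in $e^{-2L}\mathbb Z$. Since $R_j\le1$, there are $e^{O(L)}$ of them, and each has $v\ge e^{-2nL}$. By Lemma \ref{lem_hit}, one that satisfies \eqref{criterion} is missed by $J$ independent curves with probability at most $\exp(-c_nL^3/(1+2nL))$. A union bound gives $J$ curves that meet all such cells.

Second, let $E$ miss these curves. Cholesky factorization with complete pivoting \cite[Sec.~10.3]{higham} gives an ordering of the coordinates in which $E=c+\Gamma\BB$, where $\Gamma$ is lower triangular and
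\[
\Gamma_{11}\ge\dots\ge\Gamma_{nn}>0,\qquad|\Gamma_{ij}|\le\Gamma_{jj}.
\]
Number the $a_j$ in this order too. The matrix $\Gamma$ is a matrix of norm at most $n$ times the diagonal part of $\Gamma$, so $r_j(E)\le n\Gamma_{jj}$. Also $\Gamma_{jj}\ge r_n(E)$, because $\Gamma_{jj}$ is an eigenvalue of $\Gamma$.

The cell $c+\frac1{2\sqrt n}\Gamma[-1,1]^n$ lies in $c+\frac12\Gamma\BB$. Round its center and matrix to the nearest points of $e^{-2L}\mathbb Z$. This moves each point by $O(e^{-2L})$, which is less than $r_n(E)/2$. The rounded cell therefore lies in $E$, and its widths satisfy
\[
w_j\ge\frac{\Gamma_{jj}}{4\sqrt n}\ge\frac{r_j(E)}{4n^{3/2}}.
\]
The curves miss this cell, so its numbers $u_j\in[0,1)$ satisfy $\sum_ju_j>1$.

Third, the definition of $u_j$ gives $\ln(R_j/w_j)=\beta a_ju_j/(1-u_j)$. Hence
\[
\ln\frac1{r_j(E)}\ge a_j\Big(1+\frac{\beta u_j}{1-u_j}\Big)-O(1).
\]
Since $a_j\ge\theta\to\infty$, it follows that $\ln\ln(1/r_j(E))\ge\ln a_j+\psi(u_j)-o(1)$, where
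\[
\psi(u)=\ln\Big(1+\frac{\beta u}{1-u}\Big)=\sum_{k\ge1}\frac{1-(1-\beta)^k}k\,u^k.
\]
The coefficients are positive, so $\psi$ is increasing and convex on $[0,1)$. By Jensen's inequality, $\frac1n\sum_j\psi(u_j)\ge\psi(1/n)=\ln\rho_\eta$.
\end{proof}

\subsection{Progress in one round}
Lemma \ref{lem_patch} needs a small box, whereas $K$ may stay long in some directions. Short and long directions are therefore counted separately. For a body $D$, define
\[
\begin{aligned}
a_j(D)&=\max\{\theta,\ln(1/r_j(D))\},\\
\Phi(D)&=\frac1n\sum_j\ln a_j(D),\\
\Psi(D)&=\frac1n\sum_j\min\{\theta,\ln(1/r_j(D))\},
\end{aligned}
\]
and let $W=\Phi+\nu\Psi$ with $\nu=\eta^2/(4q)$. The definitions give three properties.
\begin{itemize}
\item[i)] Neither $\Phi$ nor $\Psi$ decreases when the body shrinks.
\item[ii)] If $D\subset X$ and $r_n(D)\ge e^{-L}$, then $-\ln n\le W(D)\le(1+\eta)\ln L$.
\item[iii)] If $D$ contains a translate of $\lambda K$ for a body $K$ and $0<\lambda\le1$, then $W(D)\le W(K)+2\ln(1/\lambda)$.
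\end{itemize}
Here ii) uses $\nu\theta=\eta\ln L$. Property iii) holds because $\ln\max\{\theta,\cdot\}$ and $\nu\min\{\theta,\cdot\}$ are nondecreasing and $1$-Lipschitz.

\begin{lemma}\label{lem_round}
There is $d\in(0,1]$, independent of $\eps$, such that the following holds for small $\eps$. For each body $D\subset\BB(c,2d)$, there is an admissible motion of duration $\eta h$, starting and ending at rest at $c$, for which every body $D'\subset D$ that misses the motion and has $r_n(D')\ge e^{-L}$ satisfies
\[
W(D')\ge W(D)+\ln\rho_\eta-o(1).
\]
\end{lemma}
\begin{proof}
First, we construct the motion. Use the center and axes of the John ellipsoid of $D$ as coordinates. Write $r_j=r_j(D)$ and $\sigma=e^{-\theta}$. Then $D\subset\prod_j[-nr_j,nr_j]$. The centered box $B^+$ with half-sides $(n+1)\max\{r_j,\sigma\}$ contains $D+\sigma\BB$. Divide each side of $B^+$ into $G$ equal parts, and call the centers of the $G^n$ subboxes \emph{grid points}. The integer $G$, chosen below, depends only on $n,q,\eta$.

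For a grid point $y$, let $B_y$ be the box with half-sides
\[
R_j=n\min\{r_j,\sigma\}=ne^{-a_j(D)}
\]
whose center has $j$th coordinate $y_j$ if $r_j>\sigma$, and $0$ otherwise. Since $n\ge2$,
\begin{equation}\label{patch}
D\cap\BB(y,2\sigma)\subset B_y.
\end{equation}
The probe visits the centers of these boxes and returns to $c$. Once $\sigma\le d$, these $G^n+1$ moves have length at most $C_nd$, where $C_n$ denotes a constant depending only on $n$. Choose $d$ so that they take at most $\eta h/2$ in total.

At each center, play the $J$ curves of Lemma \ref{lem_patch} for that box. To start and end each curve at rest, multiply \eqref{liss} by a fixed smooth cutoff that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. For $0\le k\le q$,
\[
R_j\omega_j^k\le ne^{-\eta a_j(D)}\le nL^{-4q}.
\]
Fitting all $G^nJ$ curves into time $\eta h/2$ speeds them up by a factor $O(L^3)$. Their derivatives of orders up to $q$ are then $O(L^{-q})$, also in the original coordinates. So the motion is admissible for small $\eps$.

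Second, we estimate the progress. Let $c'+A\BB$ be the John ellipsoid of $D'$, with $A$ symmetric positive definite. Form $A_+$ and $A_-$ by replacing each eigenvalue $\lambda$ of $A$ by $\max\{\lambda/2,\sigma\}$ and $\min\{\lambda/2,\sigma\}$, respectively. Then
\[
E^+\triangleq c'+A_+\BB\subset c'+\tfrac12A\BB+\sigma\BB\subset B^+.
\]

\emph{Case 1: $E^+$ contains a grid point $y$.} Choose $z\in c'+\frac12A\BB$ with $\|z-y\|\le\sigma$. The ellipsoid $E=z+A_-\BB$ lies in $D'\cap\BB(y,2\sigma)$. Thus it misses the motion and, by \eqref{patch}, lies in $B_y$. Moreover,
\[
r_j(E)\ge e^{-a_j(D')}/(2n)\ge e^{-L}/(2n).
\]
In particular, $\ln a_j(D')\ge\ln\ln(1/r_j(E))-o(1)$. Lemma \ref{lem_patch} gives $\Phi(D')\ge\Phi(D)+\ln\rho_\eta-o(1)$.

\emph{Case 2: $E^+$ contains no grid point.} Scale $B^+$ to the unit cube. All semi-axes of the image of $E^+$ are at most $\sqrt n/2$. Its center is within $\sqrt n/(2G)$ of a grid point, so its smallest semi-axis is less than that. Hence $\vol E^+\le(C_n/G)\vol B^+$. Up to factors depending only on $n$, these volumes are $e^{-n\Psi(D')}$ and $e^{-n\Psi(D)}$. Therefore
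\[
\Psi(D')\ge\Psi(D)+(\ln G-C_n)/n.
\]
Choose $G$ so that $\nu(\ln G-C_n)/n\ge1$, and note that $1>\ln\rho_\eta$.

In either case, property i) gives the claim.
\end{proof}

\subsection{Rounds to an execution-time certificate}
The solver starts with $Y=\emptyset$ and $K=X$, and repeats three steps.
\begin{enumerate}
\item[1)] If $K$ contains no ball of radius $\eps_0$, stop and answer as in Lemma \ref{lem_stop}.
\item[2)] If there is no anchor $c$ yet, or if $K$ misses $\BB(c,d)$, choose a new \emph{anchor} $c\in K$ and move the probe there.
\item[3)] Perform one \emph{round}: run the motion of Lemma \ref{lem_round} for $D=K\cap\BB(c,2d)$, wait for time $h$, add the scanned points of $X$ to $Y$, and update \eqref{K}.
\end{enumerate}
Each decision uses readings that are at least $h$ old, so Definition \ref{def_solver} is satisfied.

\begin{lemma}\label{lem_time}
On every instance of $\mathcal P$, this solver stops by time
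\[
\big((1+\eta)^2+o(1)\big)\frac{h\ln L}{\ln\rho_\eta}.
\]
\end{lemma}
\begin{proof}
The sets $K$ are nested, so the anchors are points of $X$ at mutual distances greater than $d$. There are $O(1)$ of them, and Step 2 takes total time $O(1)$.

At the start of a round, there is a point $z\in K\cap\BB(c,d)$. With $\lambda=d/\sqrt n$, convexity gives $z+\lambda(K-z)\subset D$. Thus $r_n(D)\ge\lambda\eps_0\ge\eps^2=e^{-L}$ for small $\eps$. By i) and iii),
\begin{equation}\label{local}
W(K)\le W(D)\le W(K)+2\ln(1/\lambda).
\end{equation}
For consecutive rounds at one anchor, the later body $D'$ lies in the earlier body $D$ and misses the earlier motion. So Lemma \ref{lem_round} applies. Suppose that $k$ rounds are run at an anchor, and that the first and last start from $K_1$ and $K_k$. Then \eqref{local} gives
\[
(k-1)(\ln\rho_\eta-o(1))\le W(K_k)-W(K_1)+O(1).
\]
Sum over the anchors. By nesting and ii), the differences on the right add up to at most $(1+\eta)\ln L+\ln n$. The number of rounds is therefore at most $(1+\eta+o(1))\ln L/\ln\rho_\eta$, and each lasts $(1+\eta)h$.
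\end{proof}

The lower bound and Lemmas \ref{lem_stop} and \ref{lem_time} now give the main result.

\begin{theorem}\label{thm_main}
Fix $n\ge2$, a delay $h>0$, integers $P,q\ge1$, and finite positive rate limits $S_1,\dots,S_q$. For the convex NLPs \eqref{nlp} satisfying Assumption \ref{ass}, and the solvers of Definition \ref{def_solver},
\begin{equation}\label{main}
\lim_{\eps\to0}\frac{T^*(\mathcal P,\eps)}{\ln\ln(1/\eps)}=\frac h{\ln\big(1+\frac1{q(n-1)}\big)}.
\end{equation}
The upper bound uses a deterministic solver with one probe and first-order readings. The lower bound holds on $\mathcal F_1$, even for randomized solvers with success probability $\frac14$.
\end{theorem}
\begin{proof}
Since $\mathcal F_1\subset\mathcal P$, Thm.~\ref{thm_lower} with $p=1$ bounds the lower limit by $h/\ln\rho$. Since $\ln L=\ln\ln(1/\eps)+\ln2$, Lemmas \ref{lem_stop} and \ref{lem_time} bound the upper limit by $(1+\eta)^2h/\ln\rho_\eta$. Let $\eta\to0$.
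\end{proof}
The same limit holds for every class between $\mathcal F_1$ and $\mathcal P$. In particular, it holds for the instances in $\mathcal P$ with twice continuously differentiable data, the smoothness assumed in \cite{wu}.

\section{Examples}
The following examples are consequences of the theorems; no simulation is involved.

\subsection{The Newton-based fixed-time-stable ODE}
The ODE of \cite{wu} evaluates the problem functions and their derivatives at one moving point. Consider any realization in which these evaluations are delayed by $h$ and that point obeys \eqref{rate}. It is a solver with $P=1$, whatever its time coefficient and whatever compensation is added. By Thm.~\ref{thm_lower}, an accuracy that it certifies on $\mathcal F_1$ at the prescribed time $T_p$ satisfies
\[
\eps\ge\big[n^n(1+h^qS_q)\big]^{-C_0\rho^{T_p/h}}.
\]
For a fixed deadline and delay, the certified error thus falls at most polynomially in the rate limit.

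Dependence on the dimension appears with polynomially many digits. For any solver, suppose that $P$ and $1+h^qS_q$ are at most $n^n$. If $T\le q(n-1)h$, then $\rho^{T/h}\le e$, and \eqref{lower} gives $\eps\ge n^{-3eC_0n}$. So certifying a suitable $O(n\ln n)$ digits takes more than $q(n-1)$ delays, even with exponentially many, exponentially fast probes.

\subsection{The cost of doubling the number of digits}
Table \ref{tab} lists the limit of $T^*/(h\log_2\ln(1/\eps))$. This is the long-run number of delays needed to double the number of correct digits. With the bounds \eqref{class} for $p=2$, it is less than one in every dimension. For general convex NLPs, it grows like $qn\ln2$.

\begin{table}[!htbp]
\centering
\caption{Optimal number of delays per doubling of the digits}\label{tab}
\begin{tabular}{lrrrr}
\toprule
Class and rate limit & $n=2$ & $n=5$ & $n=10$ & $n=100$\\
\midrule
$\mathcal P$ or $\mathcal F_1$, $q=1$ & 1.00 & 3.11 & 6.58 & 68.97\\
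$\mathcal P$ or $\mathcal F_1$, $q=2$ & 1.71 & 5.88 & 12.82 & 137.59\\
$\mathcal F_2$, $q=1$ & 0.50 & 0.76 & 0.87 & 0.99\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion: limitations and future work}
Under delay and rate limits, a black-box certificate for convex NLPs in dimension at least two must depend on both the accuracy and the dimension. It can still be independent of the conditioning, the smoothness, and the number of constraints. Its optimal leading term is given by \eqref{main}.

\textbf{Discussion (1):} The obstruction needs both kinds of limit. Without \eqref{rate}, a sufficiently fine raster of $X$ gives any accuracy in little more than one delay. With $h=0$ and $q=1$, one can place the cuts \eqref{K} at the Steiner point of $K$. These interior points are $\eps/2$-separated, so the process stops, and their total movement is bounded in terms of $n$ alone \cite{chasing}. The obstruction also needs $n\ge2$, since one sweep reads a whole interval.

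\textbf{Discussion (2):} The hardware parameters have different roles. The delay multiplies the leading term, and the number $q$ of bounded derivatives sets the order of convergence. The values of the rate limits and the number of probes affect only lower-order terms.

\textbf{Limitations.} The lower bound concerns black-box access. It does not cover linear or quadratic programs whose coefficients are available to the rest of the circuit. The upper bounds assume exact readings and unrestricted processing, so they show that the lower bound is optimal in this model but are not circuit designs. They are asymptotic in $\eps$ for fixed $n$, and their lower-order terms can be very large.

\textbf{Future work.} It remains open whether a circuit of polynomial size can attain the order $\rho$ on all of $\mathcal P$. It also remains to find the optimal time when $n$ and $\ln(1/\eps)$ grow together, and when the readings are noisy.

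\end{document}
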